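# Near-Square-Root Extended Formulations in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The extension complexity of a polytope is the least number of facets of a polytope that projects onto it. We prove that every three-dimensional polytope with $n$ vertices has extension complexity at most $n^{1/2+o(1)}$. The coordinates are arbitrary real numbers, and the exponent $1/2$ is optimal. This establishes the square-root conjecture of Kwan, Sauermann, and Zhao in dimension three, up to the subpolynomial factor. Equivalently, every nonnegative matrix of rank at most four with $n$ columns has nonnegative rank at most $n^{1/2+o(1)}$.

The proof groups the vertices into sampled cones, so that most slacks come from a smaller instance. A rank-reduction argument controls the remaining slacks, however widely their magnitudes differ. Cancellations between rank-one matrices then cost about $\sqrt n$ nonnegative terms, given an additive margin. A fingerprinting identity removes the margin exactly.

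## 1 Introduction

For keys $k_1,\dots,k_n\in\mathbb R^3$ and a query $q\in\mathbb R^3$, the score deficits are

$$\Delta(q,j)=\max_t\langle q,k_t\rangle-\langle q,k_j\rangle,\qquad j=1,\dots,n.\tag{1}$$

The near-linear attention algorithm of [1] rests on a local fact. Inside one normal cone of a sampled hull, most deficits are sums of a few nonnegative products, each with one factor from the query and one from the key. Different cones use different products. We ask how many products are needed to represent all deficits, exactly and simultaneously.

Write $\operatorname{rk}_+M$ for the least number of nonnegative rank-one matrices that sum to $M$. When $q$ ranges over the facet normals of the hull $P$ of the keys, (1) is a slack matrix of $P$. By Yannakakis's theorem [10], its nonnegative rank is the extension complexity $\operatorname{xc}(P)$. So the question is how small a linear program for $P$ can be when auxiliary variables are allowed.

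**▶ Theorem 1.1 (Three-dimensional extensions).** *For every $\delta>0$ there is a constant $C_\delta$ such that:*

1. *every real polytope of dimension at most three with $n$ vertices has extension complexity at most $C_\delta n^{1/2+\delta}$;*
2. *every nonnegative real matrix of rank at most four with $n$ columns has nonnegative rank at most $C_\delta n^{1/2+\delta}$.*

The second statement allows any set of rows, so it applies to (1) with all queries at once.

Let $\beta(d)$ be the infimum of the exponents $\beta$ such that all $d$-polytopes with $n$ vertices have extension complexity $O(n^\beta)$. A generic $n$-gon needs at least $\sqrt{2n}$ inequalities [5], and a pyramid needs at least as many as its base. Hence

$$\beta(2)=\beta(3)=\tfrac12.\tag{2}$$

**Previous work.** Shitov [9] proved the bounds $o(n)$ and later $O(n^{2/3})$ for arbitrary polygons. Kwan, Sauermann, and Zhao [6] proved square-root bounds for polygons inscribed in a circle and for two models of random polytopes. They put forward the conjecture that $O(\sqrt n)$ holds for all polytopes of any fixed dimension. Black, Hertrich, Kober, and Loho [2] obtain $O(\sqrt n)$ for a polygon after a suitable Minkowski summand is added. We know of no published $o(n)$ bound covering all three-dimensional polytopes.

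Our geometric step adapts the sampled cones and conflict lists of [1], which go back to Clarkson and Shor [3]. Its conclusion is a variant of Matoušek's shallow partition theorem [8]. The idea of letting one rank-one term serve a vertex from each of $\sqrt n$ groups is Shitov's, and it is also central to [6]. We apply it to two auxiliary one-dimensional matrices, not to the polytope. The pivot argument in Section 4 is modelled on the use of excluded half-graphs in stability theory, as in [7]. Appendix B uses standard polynomial fingerprints.

**How the geometry enters.** Sampling groups the vertices into blocks, each inside a simplicial cone. After the slack matrix is split into a few parts, every inequality is valid on all but one of these cones. Replacing each block by the generators of its cone gives smaller matrices in which each row has only one entry that may be negative.

The induction therefore carries a second statement. After a further split of the rows, such a matrix has rank one, up to an error that its other entries can absorb. The rank-one matrix must match the exceptional entries and stay essentially below all the others. Dyadic bins, as used in [1], do not suffice here, since real inputs can occupy arbitrarily many scales. We show instead that persistent failure of one candidate lowers the effective rank of the instance.

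## 2 Algebraic interface

Matrices have at most $n$ rows and at most $n$ columns, and $\ell=\lceil\log_2(n+2)\rceil$. *Few* means $n^{o(1)}$, uniformly over the input. "Rank one" includes zero. We write $X\circ Y$ for the entrywise product, $|X|$ for the entrywise absolute value, and $\mathbf 1$ for the all-ones matrix.

Nonnegative rank is subadditive, and it is submultiplicative under $\circ$. It does not increase when rows or columns are deleted, repeated, or scaled by nonnegative numbers. A nonnegative matrix of rank at most two has nonnegative rank at most two [4].

A *blocking* partitions the columns into blocks and assigns a block $g(i)$ to every row $i$. The block containing column $j$ is also written $g(j)$. An entry $(i,j)$ is *diagonal* if $g(i)=g(j)$. A *cut* is the indicator matrix of $\{(i,j):g(i)\in A,\ g(j)\notin A\}$ for a set $A$ of blocks.

A *labelling* gives the blocks distinct binary words of a common length $O(\ell)$. Its *distance matrix* $H$ records the Hamming distance between the labels of $g(i)$ and $g(j)$. Thus $H$ is a sum of $O(\ell)$ cuts. It is zero on diagonal entries and at least one elsewhere.

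**▶ Lemma 2.1 (Diagonal positivity).** *Suppose every block has at most $s$ columns. Let $X_1,\dots,X_p$ be real rank-one matrices whose sum is nonnegative on diagonal entries. For every labelling there is $K=\ell^{O(1)}$ with*

$$\operatorname{rk}_+\Big(\sum_bX_b+K\,H\circ\sum_b|X_b|\Big)\le sp^2\sqrt n\,\ell^{O(1)}.$$

The margin $K$ does not depend on $s$. This lemma is the only source of the factor $\sqrt n$, and it is proved in Appendix A.

**▶ Lemma 2.2 (Removing a margin).** *For every labelling and every $K=n^{o(1)}$, there are matrices $B$ and $B'$, each a sum of few nonnegative rank-one terms, such that*

$$\mathbf 1=B\circ(\mathbf 1+KH)+B'.$$

*Every term of $B'$ is supported on a cut.*

Appendix B gives $B$ and $B'$ explicitly.

## 3 Blocks in sampled cones

Consider a matrix $G(i,j)=f_i(v_j)$, where the $f_i$ are linear functionals and $v_1,\dots,v_m\in\mathbb R^4$. A *simplicial cone* is generated by at most four independent vectors. We pad shorter lists of generators with zeros.

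A blocking is *conic* if each block $g$ lies in a simplicial cone $C_g$ and

$$f_i\ge0\ \text{ on } C_g\quad\text{whenever } g\ne g(i).$$

It has *scale $s$* if there are at most $(1+m/s)\ell^{O(1)}$ blocks, each with at most $s$ columns.

**▶ Lemma 3.1 (Conic blockings).** *Let $s\ge1$. Suppose the $v_j$ lie in a simplicial cone $C$, and each $f_i$ is negative on at most $2s$ of them.*

1. *The matrix can be partitioned into $\ell^{O(1)}$ submatrices, each with a conic blocking of scale $s$.*
2. *Suppose each row $i$ has a prescribed column $\pi(i)$. Then the rows can be partitioned into $\ell^{O(1)}$ classes such that each class, on some subset of the columns, has a conic blocking of scale $s$ with $\pi(i)$ in block $g(i)$.*

*In both parts, all cones $C_g$ lie in $C$.*

**Proof.** We first prove a sampling statement. Take $N\le n^{O(1)}$ linear forms on $\mathbb R^4$ and at most $n$ points in a simplicial cone. Suppose at most $\sigma$ forms are negative at each point, where $\sigma\ge1$. Then the points are covered by $O((1+N/\sigma)\ell)$ simplicial subcones, on each of which only $O(\sigma\ell)$ forms take a negative value.

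Sample each form with probability $1/(2\sigma)$, and restrict the cone to the region where all sampled forms are nonnegative. Each point survives with probability at least $1/2$, so $O(\ell)$ independent trials cover all points with probability at least $0.9$. By Markov's inequality, the total sample size is $O((1+N/\sigma)\ell)$ with probability at least $0.9$.

There are $O((N+1)^3)$ possible extreme rays. A ray on which more than $c\sigma\ell$ forms are negative survives a trial with probability at most $e^{-c\ell/2}$. For a large constant $c$, with probability at least $0.9$ no such ray survives any trial. Finally, a polytope of dimension at most three with $t$ facets has a triangulation with $O(t+1)$ simplices and no new vertices. Apply this to a cross-section of each restricted cone to obtain the statement.

For part 1, a single block suffices if $m\le s$. Otherwise apply the statement to the functionals in each orthant, with the columns as forms. This gives $O(m\ell/s)$ *row cones*. Assign every row to one that contains it. A row cone *conflicts* with a set of vectors if one of its functionals is negative somewhere on that set. Each row cone conflicts with $O(s\ell)$ columns, so at least half of the columns conflict with $O(\ell^2)$ row cones. Call these columns light.

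Suppose $k$ row cones remain to be treated. The light columns that conflict with none of them lie in a subcone of $C$ defined by $4k$ further inequalities. Triangulate this subcone. The other light columns number $O(ks\ell)$. Apply the sampling statement to them, with the $4k$ generators as forms. They are covered by $O(k\ell)$ cones, each conflicting with $O(\ell^3)$ row cones.

Assign every light column to one of its covering cones, and split the columns of each cone into blocks of size at most $s$. There are $O(m\ell^2/s)$ blocks. Only $O(k\ell)$ of their cones have a conflict, so at least half of the $k$ row cones conflict with $O(\ell^4)$ block cones. Greedily colour the blocks with $O(\ell^7)$ colours so that each of these row cones conflicts with at most one block cone of each colour. Their rows, together with the columns of one colour, form a submatrix with a conic blocking. Rows without a conflict receive an arbitrary block.

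Repeat on the remaining row cones, which takes $O(\ell)$ rounds. Then repeat the whole construction on the columns that were not light, which also takes $O(\ell)$ rounds.

For part 2, put row $i$ with the submatrix containing $(i,\pi(i))$, and number the blocks there in binary. The rows with $g(i)=g(\pi(i))$ form one class. Classify each other row by a bit in which the two block numbers differ, together with its value for $g(\pi(i))$. For that class keep only the blocks with this bit value, and reset $g(i)=g(\pi(i))$. ◀

## 4 The exceptional entries have rank-one bounds

A *marked matrix* is a matrix $G(i,j)=f_i(v_j)$ as above with one marked entry $(i,\pi(i))$ in each row, such that all unmarked entries are nonnegative. Marked entries may have either sign. We call column $\pi(i)$ the *mark* of row $i$. Several rows may have the same mark.

**▶ Lemma 4.1 (Column weights).** *Let a marked matrix have columns $v_j\in\mathbb R^4_{\ge0}$, and suppose $h_i=|f_i(v_{\pi(i)})|>0$ for all $i$. For some $K=n^{o(1)}$ there are a coordinate $a$, weights $0\le\alpha_j\le v_{j,a}$, and a set containing at least a $1/K$ fraction of the rows, on which*

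$$h_i\le K\alpha_{\pi(i)}|f_{i,a}|,\tag{3}$$

$$h_i\alpha_j\le K\alpha_{\pi(i)}f_i(v_j)\qquad(j\ne\pi(i)).\tag{4}$$

Inequality (4) says that the rank-one matrix $h_i\alpha_j/\alpha_{\pi(i)}$ is at most $KG$ away from the marked entries. Inequality (3) allows solutions in different cones to be combined. Applying the lemma repeatedly to the remaining rows partitions all rows into few classes, each with its own weights.

The proof needs a fact about sequences. For a list $p_1,\dots,p_t\in\mathbb R^4_{\ge0}$, put

$$Y=\Big\{\sum_uc_up_u:\ \sum_uc_u=1,\ \sum_u|c_u|\le100\Big\}.$$

The list *covers* a vector $v\ge0$ if some $y\in Y$ satisfies $|y|\le100v$ coordinatewise. The empty list covers nothing.

**▶ Lemma 4.2 (Bounded pivot lists).** *In a sequence of more than $5^{16}$ vectors in $\mathbb R^4_{\ge0}$, some vector is covered by its predecessors.*

**Proof.** Suppose not. Four applications of the Erdős–Szekeres theorem give a subsequence $p_1,\dots,p_6$ that is monotone in every coordinate. For $t\ge2$, let $Y$ be the set defined by $p_1,\dots,p_{t-1}$. Strict separation from the box $|y|\le100p_t$ gives a functional $\psi_t$ with

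$$\min_Y\psi_t>100\,b_t,\qquad b_t=\sum_a|\psi_{t,a}|\,p_{t,a}.$$

Let $[c-w,c+w]$ be the smallest interval containing $\psi_t(p_1),\dots,\psi_t(p_{t-1})$. The value $c-100w$ is attained on $Y$, so $c>0$. Scale $\psi_t$ so that $c=1$. Then $w+b_t<1/100$.

Set to zero the coefficients of $\psi_t$ on the nondecreasing coordinates, and call the result $\psi_t'$. Monotonicity gives

$$|\psi_t'(p_u)-1|<1/100\quad(u<t),\qquad|\psi_t'(p_u)|<1/100\quad(u\ge t).$$

For $2\le t\le6$ and $1\le u\le5$, these values are within $1/100$ of a triangular $5\times5$ matrix of ones. Its inverse has absolute row sums at most two, so the perturbed matrix is invertible. But it has rank at most four, a contradiction. ◀

**Proof of Lemma 4.1.** Call $K$ the *loss* of a solution. Say that an exponent $\gamma$ is *attainable* if every instance with $m$ columns has a solution of loss $m^\gamma n^{o(1)}$. The exponent $1$ is attainable: keep the most frequent mark $j$, choose the coordinate $a$ that most often maximises $|f_{i,a}|v_{j,a}$, and put $\alpha_j=v_{j,a}$. Here and below, discarded columns receive weight zero.

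We show that if $\gamma\in(0,1]$ is attainable, then so is $\gamma-(\gamma/2)^5$. Iteration makes every positive exponent attainable, which proves the lemma.

Put $\eta_\rho=10^{-3\rho-1}$. An instance has *type $\rho$* if there are a space $L$ of functionals, of dimension at most $\rho$, and functionals $\tilde f_i\in L$ such that

$$\sum_a|f_{i,a}-\tilde f_{i,a}|\,v_{\pi(i),a}\le\eta_\rho h_i\quad\text{for all }i.\tag{5}$$

Every instance has type $4$, and an instance of type $0$ has no rows. We prove by induction on $\rho$ that $\gamma-(\gamma/2)^{\rho+1}$ is attainable for type $\rho$. Fix $\rho\ge1$ and write $\eta=\eta_\rho$.

*A linear candidate.* The intersection of $L$ with an orthant has $O(1)$ extreme rays. By Carathéodory's theorem, $\tilde f_i$ is a sum of at most four vectors $\psi$ on such rays, all in its own orthant. In particular $|\psi|\le|\tilde f_i|$ coordinatewise.

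Write $v=v_{\pi(i)}$. By (5), one summand has $|\psi(v)|\ge h_i/5$. Choose $a$ to maximise $|\psi_a|v_a$, and let $\alpha=\pm\psi/(4|\psi_a|)$, with the sign that makes $\alpha(v)$ positive. Then

$$0<\alpha(v)\le v_a,\qquad\alpha(v)|f_{i,a}|\ge h_i/20-\eta h_i\ge h_i/40.\tag{6}$$

There are $O(1)$ possible pairs $(\alpha,a)$. Keep the rows with the most frequent pair. Next divide $\mathbb R^4_{\ge0}\cap\{\alpha\ge0\}$ into $O(1)$ simplicial cones, and keep the cone containing the marks of the most rows, together with those rows.

From now on, a column is discarded as soon as it is the mark of no retained row. The lemma is invariant under positive scalings of rows and columns, so assume $h_i=1$ and $\alpha(v_j)=1$. Say that row $i$ is *near* a column $j\ne\pi(i)$ if $f_i(v_j)<\eta$. By (6), near pairs are the only obstacle to using the weights $\alpha_j=1$.

*Separating near pairs.* Let $r=2^{\lceil\sqrt\ell\rceil}$ and $m_d=m/r^d$. We build a tree. A node at depth $d$ holds a set of rows, their at most $m_d$ marks, and a simplicial cone containing these marks. It also holds a list of *pivot* columns, each near all of its rows. The root holds the retained rows, the cone just chosen, and the empty list. A node is processed as follows.

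1. If $m_d<r$, stop.
2. If the pivots cover the marks of at least half of the rows, keep these rows and stop. Otherwise discard these rows.
3. If at least half of the rows are each near at least $m_{d+1}$ current columns, then some current column is near at least a $1/(2r)$ fraction of the rows. Append it to the pivots, keep only the rows near it, and return to step 2.
4. Otherwise keep the rows near fewer than $m_{d+1}$ current columns. Apply Lemma 3.1(2), in the node's cone, to the functionals $f_i-\eta\alpha$ with $s=m_{d+1}$. Keep the largest class. Its blocks, with their rows and cones, become children and inherit the pivots.

The hypothesis of Lemma 3.1 holds in step 4, since each functional is negative on fewer than $s+1\le2s$ columns.

By step 2, no pivot is covered by its predecessors. So Lemma 4.2 bounds the number of pivots on a path by a constant. The depth is at most $\sqrt\ell$. Hence the leaves retain a fraction $r^{-O(1)}\ell^{-O(\sqrt\ell)}=n^{-o(1)}$ of the rows.

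Keep the leaves at the depth $d$ that holds the most rows, and put $t=m_d$. There are at most $(r\ell^{O(1)})^d=(m/t)n^{o(1)}$ such leaves. The cones are nested, so step 4 at the last common ancestor gives

$$f_i\ge\eta\alpha\ge0\quad\text{on the cone of every leaf not containing row }i.\tag{7}$$

*Small leaves.* Suppose $t\le\max(r,m^{\gamma/2})$. In each leaf keep only the most frequent mark and its rows, and give that column weight one. By (6) and (7), this is a solution of loss $m^{\gamma/2}n^{o(1)}$, which suffices.

*Large leaves.* Otherwise all retained leaves stopped in step 2. Fix one, and let $Y$ be the polytope of its pivots. For each row there is $y\in Y$ with $|y|\le100v_{\pi(i)}$. Intersect $Y$ with an orthant containing $y$, and write $y$ as a convex combination of at most five vertices of the intersection. One of these vertices, $y_0$, satisfies $|y_0|\le500v_{\pi(i)}$. There are $O(1)$ possible vertices, so a constant fraction of the rows share the same $y_0$. Keep those rows.

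Every pivot $p$ has $\alpha(p)=1$ and $0\le f_i(p)<\eta$. Thus $\alpha(y_0)=1$ and $|f_i(y_0)|\le100\eta$. By (5), $|\tilde f_i(y_0)|\le600\eta$. The functionals

$$\tilde f_i-\tilde f_i(y_0)\,\alpha$$

lie in $L$ and vanish at $y_0$. Since $\alpha\in L$ does not vanish there, they span a space of dimension at most $\rho-1$.

Pass to the coordinates given by the generators of the leaf's cone. These generators are nonnegative vectors, so the left side of (5) does not increase. Since $\alpha$ is nonnegative on them, the change in $\tilde f_i$ adds at most $600\eta\,\alpha(v_{\pi(i)})=600\eta$. As $601\eta\le\eta_{\rho-1}$, the leaf is now an instance of type $\rho-1$.

By induction, each leaf $g$ has a solution of loss $K_1=t^{\gamma-(\gamma/2)^\rho}n^{o(1)}$. Let $u_g$ be the generator that it selects, and let $\alpha_j'$ be its weights. Then $v_j-\alpha_j'u_g$ lies in the leaf's cone.

The surviving rows and the columns $u_g$ form a marked matrix by (7), where each row marks its own leaf. Its marked entries are nonzero by (3). As $\gamma$ is attainable, it has a solution of loss $K_2=(m/t)^\gamma n^{o(1)}$, with coordinate $b$ and weights $\alpha_g''$.

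For $j$ in leaf $g$, set $\alpha_j=\alpha_j'\alpha_g''$. Then $\alpha_j\le\alpha_j'u_{g,b}\le v_{j,b}$. A surviving row $i$ of leaf $g$ satisfies

$$h_i\le K_1\alpha_{\pi(i)}'|f_i(u_g)|\le K_1K_2\,\alpha_{\pi(i)}|f_{i,b}|,$$

which is (3). Inequality (4) within a leaf is inherited. For $j$ in another leaf $g'$, (7) gives

$$h_i\alpha_j\le K_1K_2\,\alpha_{\pi(i)}\alpha_j'f_i(u_{g'})\le K_1K_2\,\alpha_{\pi(i)}f_i(v_j).$$

The total loss is $m^\gamma t^{-(\gamma/2)^\rho}n^{o(1)}$. Since $t>m^{\gamma/2}$, this is at most $m^{\gamma-(\gamma/2)^{\rho+1}}n^{o(1)}$. ◀

## 5 The factorisation and its proof

Fix $\delta>0$ and let $s=n^\delta$. Write $X\preceq Y$ if $Y-X$ is nonnegative and has nonnegative rank at most $n^{1/2+\delta+o(1)}$. Few such relations may be added. A relation may also be multiplied entrywise by a matrix of nonnegative rank $n^{o(1)}$.

The induction below has a bounded number of steps. Its $o(1)$ terms and label-length constants may change at each step, but never depend on the matrix.

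We use one further rule. If $X$ has rank one and $|X|\le K$, then

$$\pm E\preceq Y\quad\Longrightarrow\quad\pm X\circ E\preceq KY.\tag{8}$$

Indeed, $K\mathbf 1\pm X$ has nonnegative rank at most two, and

$$2(KY+X\circ E)=(K\mathbf 1+X)\circ(Y+E)+(K\mathbf 1-X)\circ(Y-E).$$

For a marked matrix, a *column labelling* is a labelling of the blocking into single columns in which row $i$ is assigned to $\pi(i)$.

**▶ Lemma 5.1 (Joint induction).** *Fix integers $k,c\ge0$. The following hold for matrices of rank at most four with at most $s^k\ell^c$ columns.*

*(a) If $G$ is nonnegative, then $G\succeq0$.*

*(b) If $G$ is marked, its rows split into few classes. On each class there are a rank-one matrix $T$, a column labelling with distance matrix $H$, and $K=n^{o(1)}$ such that*

$$\pm(G-T)\preceq K\,H\circ G.$$

**Proof.** For $k=0$, part (a) is immediate. For (b), classify the rows by their marks. Let $T$ equal $G$ on the marked column and zero elsewhere, and take $K=1$.

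Let $k\ge1$, and assume both parts for $k-1$ and every $c$. We may apply Lemma 3.1 after splitting the columns among the sixteen orthants.

*Passing to generators.* Suppose first that $G$ has a conic blocking of scale $s$. There are at most $s^{k-1}\ell^{O(1)}$ blocks. Let $u_{g,1},\dots,u_{g,4}$ generate $C_g$, and write $v_j=\sum_a\mu_a(j)u_{g(j),a}$ with $\mu_a(j)\ge0$. Then

$$G=\sum_{a=1}^4G_a,\qquad G_a(i,j)=\mu_a(j)f_i(u_{g(j),a}).$$

Each $G_a$ arises by repeating and scaling the columns of the smaller matrix $(f_i(u_{g,a}))_{i,g}$. That matrix is marked, with mark $g(i)$ in row $i$.

By the induction hypothesis (a), $R\circ G_a\succeq0$ for every cut $R$. By (b), after splitting the rows into few classes, we have rank-one matrices $T_a$ and labellings of the blocks with

$$\pm(G_a-T_a)\preceq n^{o(1)}H_a\circ G_a.$$

Work in one class. Concatenate the four labellings, so that the distance matrix is $H=\sum_aH_a$. Then

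$$0\preceq H_a\circ G_a\preceq H\circ G_a\preceq H\circ G.$$

Call a matrix $E$ *negligible* if $\pm E\preceq n^{o(1)}H\circ G$. Negligible matrices vanish on diagonal entries. They are closed under sums of few terms. By (8), they are also closed under entrywise multiplication by rank-one matrices with entries of magnitude $n^{o(1)}$.

Put $\widehat G=\sum_aT_a$. The matrices

$$G_a-T_a,\qquad G-\widehat G,\qquad H\circ T_a=H\circ G_a-H\circ(G_a-T_a)$$

are negligible, the last because $H$ is a sum of $O(\ell)$ cuts.

Say that a matrix is *controlled* if it equals $X\circ T_a$ for some $a$ and some rank-one $X$ with $|X|\le n^{o(1)}$. A controlled matrix has rank one, and its absolute value is again controlled. Its entrywise product with $H$ is negligible. Lemma 2.1 therefore shows that, if $Z$ is a sum of few controlled matrices and is nonnegative on diagonal entries, then

$$Z+n^{o(1)}H\circ G\succeq0.\tag{9}$$

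*Part (a).* By Lemma 3.1(1), it suffices to treat a nonnegative matrix $G$ in the situation above. Apply (9) to $Z=\widehat G$, which equals $G$ on diagonal entries. Since $G-\widehat G$ is negligible,

$$(\mathbf 1+KH)\circ G\succeq0$$

for some $K=n^{o(1)}$. Lemma 2.2 gives the exact identity

$$G=B\circ(\mathbf 1+KH)\circ G+B'\circ G.$$

The first summand is $\succeq0$ because $B$ has nonnegative rank $n^{o(1)}$. So is the second, because each of the few terms of $B'$ is supported on a cut. This proves (a).

*Part (b).* Apply Lemma 3.1(2) and fix a row class. For now, consider only the columns retained for that class. We are again in the situation above, and every marked entry is diagonal.

Apply Lemma 4.1 repeatedly inside each block, in the coordinates $\mu(j)$, to the rows with nonzero marked entry. Number the resulting classes within each block. Merge classes from different blocks when they have the same number and the same coordinate $a$. This gives few classes, each with weights $0\le\alpha_j\le\mu_a(j)$ and loss $K=n^{o(1)}$. Blocks containing no row of the class receive weight zero.

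On such a class define

$$T(i,j)=\frac{G(i,\pi(i))}{\alpha_{\pi(i)}f_i(u_{g(i),a})}\cdot\frac{\alpha_j}{\mu_a(j)}\cdot T_a(i,j),$$

reading the middle factor as zero when $\mu_a(j)=0$. By (3), $T$ is controlled. On diagonal entries $T_a=G_a$, and hence

$$T(i,j)=G(i,\pi(i))\,\alpha_j/\alpha_{\pi(i)}.$$

So $T=G$ on marked entries, and (4) gives $|T|\le KG$ on the other diagonal entries. The rows with marked entry zero form one more class, on which $T=0$ has the same properties.

Let $H_0$ be the distance matrix of any column labelling. The two matrices

$$Z_\pm=(K+1)H_0\circ\widehat G\pm(\widehat G-T)$$

are sums of few controlled matrices. They vanish on marked entries. They are nonnegative on the other diagonal entries, where $H_0\ge1$. Apply (9), and replace $\widehat G$ by $G$ at a negligible cost:

$$\pm(G-T)\preceq(K+1)H_0\circ G+n^{o(1)}H\circ G.$$

The cuts forming $H_0$ avoid all marked entries, so $H_0\circ G\succeq0$ by part (a). The right side is therefore $\preceq n^{o(1)}(H_0+H)\circ G$. The matrix $H_0+H$ belongs to the column labelling obtained by concatenation.

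It remains to restore the omitted columns. Extend $T$ by zero. Pad the labels, give the omitted columns distinct labels, and append a bit that equals one exactly on these columns. They contain no marked entry, so $G\succeq0$ there by (a). The new bit alone contributes a copy of $G$ on them, which absorbs $\pm G$. This proves (b). ◀

**Proof of Theorem 1.1.** Write a nonnegative matrix of rank $\rho\le4$ as $(f_i(v_j))$, with $v_1,\dots,v_n$ spanning $\mathbb R^\rho$. The cone of functionals that are nonnegative on all $v_j$ is pointed. Its cross-section has dimension at most three and at most $n$ facets, so the cone has $O(n)$ extreme rays. Every row is a nonnegative combination of the rows given by these rays. We may therefore assume that there are $O(n)$ rows.

Lemma 5.1(a), with $k=\lceil1/\delta\rceil$ and $O(n)$ in place of $n$, bounds the nonnegative rank by $n^{1/2+\delta+o(1)}$. Since $\delta>0$ is arbitrary, statement 2 follows. A slack matrix of a polytope of dimension at most three has rank at most four, so Yannakakis's theorem gives statement 1. ◀

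## 6 Scope and remaining questions

Theorem 1.1 determines the exponent, but it does not give the bound $O(\sqrt n)$ conjectured in [6]. Lemmas 2.2 and 4.1 each lose a subpolynomial factor, and the induction compounds these losses. The theorem bounds the number of inequalities in a real formulation. It makes no claim about the bit length of their coefficients or the time needed to find them.

Dimension three is essential in Lemma 3.1, where a cone with $t$ facets must have a triangulation of size $O(t)$. For four-dimensional polytopes the triangulation can have quadratic size, and the present argument does not determine $\beta(4)$.

## References

1. *Near-Linear Attention in Three Dimensions.* Manuscript.
2. A. E. Black, C. Hertrich, S. Kober, and G. Loho. Two linear programs are better than one. arXiv:2610.15909, 2026.
3. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
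4. J. E. Cohen and U. G. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.* 190, 1993.
5. S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.* 48, 2012.
6. M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.* 375, 2022.
7. M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.* 366, 2014.
8. J. Matoušek. Reporting points in halfspaces. *Comput. Geom.* 2, 1992.
9. Y. Shitov. Sublinear extensions of polygons. arXiv:1412.0728, versions 1 and 2.
10. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.

## A Exact cancellation with square-root many terms

We first treat square matrices on $N=O(n)$ labelled indices, where each index is its own block.

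**Windows.** For each label, take its shortest prefix shared by at most $\sqrt N$ labels. The indices with this prefix form a *window*. At each length, fewer than $\sqrt N$ prefixes are shared by more than $\sqrt N$ labels, so there are $O(\ell\sqrt N)$ windows. Number the positions within each window.

Consider the rows of one window and the columns outside it. The prefix contributes to $H$ a function of the column alone, and this function is at least one. Hence

$$\operatorname{rk}_+(H-\mathbf 1)=O(\ell)\quad\text{on this submatrix.}\tag{10}$$

Given a nonnegative matrix $A$ and positive numbers $\omega_j$, define

$$\widehat A(i,j)=A(i,j')\,\omega_j/\omega_{j'},$$

where $j'$ is the index in the window of $i$ that has the same position as $j$. Use zero if there is no such index. The columns with a fixed position form a rank-one submatrix, so $\operatorname{rk}_+\widehat A\le\sqrt N$. Also $\widehat A=A$ within each window.

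**One cut.** For a sufficiently large constant $c$ and every cut $R$,

$$\operatorname{rk}_+\big((1+c\ell)H-R\big)=O(\ell^2\sqrt N).\tag{11}$$

Take $A=H-R\ge0$ and $\omega_j=1$. On the rows of a fixed window, $A-\widehat A$ is a sum of $O(\ell)$ signed rank-one matrices with entries of magnitude at most one. It vanishes on the window's own columns.

On the other columns, (10) lets us pair each of these terms with a copy of $\mathbf 1$ taken from $c\ell H$. Each pair has nonnegative rank at most two. Thus $A-\widehat A+c\ell H$ has nonnegative rank $O(\ell)$ on the rows of each window. Adding $\widehat A$ proves (11).

**One difference.** For arbitrary positive numbers $z_j$ and any labelling, some $K=\ell^{O(1)}$ satisfies

$$\operatorname{rk}_+\big(z_j-z_i+KH(i,j)(z_i+z_j)\big)_{i,j}\le\sqrt N\,\ell^{O(1)}.\tag{12}$$

It suffices to prove this for one labelling. Its distance matrix is a sum of $O(\ell)$ cuts, and (11) bounds each cut in terms of any other labelling. Multiplication by $(z_i+z_j)$ at most doubles nonnegative rank.

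Pad $N$ to a power of four, sort the $z_j$, and label them by their binary ranks. The windows are now consecutive groups of $\sqrt N$ indices. Write $j=(w,t)$ for window and position, and let $L_w$ be the least value in window $w$. Put

$$A(i,j)=z_j-z_i+H(i,j)(z_i+z_j)\ge0,\qquad\omega_{w,t}=\prod_{u\le w}\frac{z_{u,t}}{L_u}.$$

Let $i$ lie in window $w$, let $j=(w',t)$, and put $\theta=\omega_{w',t}/\omega_{w,t}$. Since $L_u\le z_{u,t}\le L_{u+1}$,

$$\theta\le z_j/L_{w+1}\quad(w'>w),\qquad\theta\le L_w/z_{w,t}\quad(w'<w).$$

Consequently both $\theta z_i$ and $\theta z_{w,t}$ are at most $z_j$ when $w'>w$, and at most $z_i$ when $w'<w$.

Expand $H$ into cuts. On the rows of window $w$, the matrix $A-\widehat A$ becomes a sum of $O(\ell)$ signed rank-one terms. On later columns, each term is bounded in magnitude by the rank-one matrix $(z_j)$. On earlier columns, each is bounded by $(z_i)$. By (10), the matrix $c\ell H\circ(z_i+z_j)$ absorbs these terms as before, at nonnegative rank $O(\ell)$ per window. Adding $\widehat A$ proves (12).

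**Proof of Lemma 2.1.** Split the columns into at most $s$ sets, each with at most one column per block, and treat these sets separately. Adding zero columns if necessary, we may assume that each block is a single column. Each row now has exactly one diagonal entry.

In each row, match the negative diagonal values of the $X_b$ against portions of the positive ones. This is possible because their sum is nonnegative. Divide the whole rows of the $X_b$ in the same proportions. Then $\sum_bX_b$ becomes a sum of:

- at most $p^2$ pairs $X+X'$ of rank-one matrices, each pair vanishing on diagonal entries;
- at most $p$ leftover rank-one matrices $X$, each nonnegative on diagonal entries.

Write each leftover as $(X-|X|)+|X|$. The first part is another vanishing pair, and the second has nonnegative rank at most one. In total, the pairs use each row of each $|X_b|$ with coefficient at most two. It remains to show, for a vanishing pair and some $K=\ell^{O(1)}$, that

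$$\operatorname{rk}_+\big(X+X'+KH\circ(|X|+|X'|)\big)\le\sqrt n\,\ell^{O(1)}.$$

Write $X=xy^{\mathsf T}$ and $X'=x'y'^{\mathsf T}$. Classify the columns by the signs of $y_j$ and $y_j'$, counting zero as a separate sign. Classify the rows by the signs of $x_i$ and $x_i'$ and by the class of $g(i)$. This gives $O(1)$ submatrices.

If the column class differs from the class of $g(i)$, the submatrix lies in a cut. There $X+|X|$ and $X'+|X'|$ have nonnegative rank at most two, and (11) supplies the required copies of $|X|$ and $|X'|$.

If the classes agree, then either both terms vanish on the submatrix, or they have opposite nonzero signs. In the latter case assume $X>0$ and put $z_j=|y_j|/|y_j'|$. Vanishing on diagonal entries gives $|x_i'|=|x_i|z_{g(i)}$. Therefore

$$X+X'=|x_i||y_j'|\,(z_j-z_{g(i)}),\qquad|X|+|X'|=|x_i||y_j'|\,(z_j+z_{g(i)}).$$

The bound follows from (12) by repeating rows and scaling. ◀

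## B Removing the margin by fingerprints

**Proof of Lemma 2.2.** It suffices to work with square matrices indexed by the blocks. Pad the labels to a length $L$ with $\ell\le L=O(\ell)$. Choose a prime $q\ge L(1+KL)$ with $q=n^{o(1)}$. Divide each label into $k=\lceil L/b\rceil$ digits of at most $b=\lceil\sqrt{L\log_2q}\rceil$ bits. Let $H_d$ be the Hamming distance on digit $d$, so that $H=\sum_dH_d$.

Regard the bits of a digit as the coefficients of a polynomial over $\mathbb F_q$. Let $B_d(g,g')$ be the fraction of field elements at which the polynomials for digit $d$ of the two labels agree. Summing over the evaluation point and the common value gives $\operatorname{rk}_+B_d\le q^2$.

The entry of $B_d$ is one when the digits agree, and at most $L/q\le1/(1+KL)$ otherwise. Hence both

$$\mathbf 1-B_d\qquad\text{and}\qquad\mathbf 1-B_d\circ(\mathbf 1+KH_d)$$

are nonnegative. Each has at most $2^b$ distinct rows, and so has nonnegative rank at most $2^b$.

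Put $B_{<d}=B_1\circ\cdots\circ B_{d-1}$, with $B_{<1}=\mathbf 1$. Let $B=B_{<k+1}$ and $B'=\mathbf 1-B\circ(\mathbf 1+KH)$. Telescoping gives

$$B'=\sum_dB_{<d}\circ\big(\mathbf 1-B_d\circ(\mathbf 1+KH_d)\big)+K\sum_{d<e}B_{<e}\circ H_d\circ(\mathbf 1-B_e).$$

Thus $B$ and $B'$ have nonnegative rank at most

$$2Lk^2\,2^bq^{2k}=2^{O(\sqrt{L\log q}+\log q)}=n^{o(1)}.$$

Finally, $B'$ has zero diagonal. Each of its nonnegative rank-one terms therefore has disjoint row and column supports, and so is supported on a cut. ◀
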